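# Feature Lines Turn $n$ Samples into $n^{24/5}$: Nearest Feature Classifiers on High-Dimensional Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nearest Feature Line (NFL) classifier enlarges a training set by the lines through pairs of samples of the same class. We determine what these lines are worth for Gaussian classes with a common covariance $\Sigma$, as the sample size $n$ tends to infinity. Under two explicit conditions on the spectrum of $\Sigma$, the rule based on flats through $k$ samples acts as a randomized, ridge-regularized linear discriminant, whose parameters we compute. For two equiprobable classes with $n$ samples each, it follows that NFL asymptotically improves on the Nearest Neighbor (NN) rule whenever the stable rank of $\Sigma$ is at least $8\ln n$ and the NN risk stays away from $0$ and $1/2$. If the stable rank is much larger than $\ln n$, NFL has the same risk, up to $o(1)$, as NN with $n^{24/5}$ samples per class. We also prove the concentration conjecture of Du and Chen for isotropic Gaussians in every fixed dimension $d\ge2$, and show that feature line segments can be worse than NN for anisotropic ones.

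**Keywords:** Pattern classification, nearest feature line, distribution concentration, extrapolation inaccuracy, high-dimensional asymptotics

## 1 Introduction

The NFL classifier of Li and Lu [1] is meant to make a small sample behave like a large one. Each class is represented by all lines through two of its samples, and a query receives the label of the closest line. Planes and higher-dimensional flats are used in the same way [2]. These rules often outperform NN in high dimension. The basic quantitative question is how many real samples the added features replace.

Du and Chen [3] proposed an explanation of the gain, which they called the *concentration property*: the segments of a class are more concentrated than its samples. They proved this for a uniform disk, conjectured it for Gaussians, and argued from the conjecture that segments have smaller risk than NN. They also argued, from an example with two cubes, that the extrapolating parts of the lines are harmless in high dimension.

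This paper gives an asymptotically exact description of these classifiers for Gaussian classes with a common covariance. It is valid under two spectral conditions which express that the data are high-dimensional relative to $\ln n$. The dimension may be finite or infinite, and the class means are unrestricted. Since $n$ samples span about $n^2/2$ lines, one might expect the lines to be worth at most $n^2$ samples. The exponent turns out to be $24/5$. The reason is that the winning line is met near its midpoint, which carries only half the noise variance of a sample.

Our contributions, all for Gaussian classes with a common covariance, are as follows.

- We find the limiting decision probabilities of the nearest flat rule of any fixed order under the two spectral conditions, and show that extrapolation then has no effect on the decision (Theorem 1).
- For two balanced classes we deduce that the risk decreases with the order. We obtain the exponent $24/5$ when the stable rank is much larger than $\ln n$ (Theorems 2 and 3).
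- For functional data with sufficiently slow power-law spectral decay, including Brownian motion, we show that NFL samples its decision from the normalized square of the posterior (Theorem 4).
- In the regime of the exponent $24/5$, we show that the rectification of [3] deletes every segment whenever the NN risk stays away from zero. We also settle the conjecture of [3] in fixed dimension (Propositions 7 and 8).

## 2 Background

### 2.1 Nearest Feature Classifiers

Fix $k\ge1$. A *feature flat* of a class is the affine hull of $k$ of its samples. The rule $\mathrm{NF}_k$ assigns a query to the class of the nearest feature flat. Thus $\mathrm{NF}_1$ is NN, $\mathrm{NF}_2$ is NFL, and $\mathrm{NF}_3$ is the nearest feature plane rule. The *convex version* uses convex hulls instead. For $k=2$ it is the Nearest Feature Line Segment (NFLS) rule.

The *territory* of a sample is the open ball around it that reaches the nearest sample of another class. The rectified rule RNFLS [3] deletes every segment that meets the territory of a sample of another class. The samples themselves are kept.

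By *risk* we mean the error probability, averaged over the query and the training set.

### 2.2 Earlier Analyses

Cover and Hart [4] found the limiting risk of NN in fixed dimension. Hall, Marron and Neeman [5] studied NN with fixed sample size and growing dimension. Wang [6] proved consistency of a different rule, which fits one subspace to each class, under a subspace model.

The work closest to ours, besides [3], is by Zhou, Li and Chan [7], who justified an advantage of NFL over NN for finitely many samples in high dimension. Zhou and Kwoh [8] singled out midpoints as the best points of feature lines for Gaussian data. To our knowledge, no asymptotic formula for the high-dimensional risk of NFL, and no equivalent NN sample size, has been given.

### 2.3 Tools

We estimate probabilities of balls with random centers by exponential tilting, as is standard in random coding [9], and sharpen the estimate in the manner of Bahadur and Rao [10]. Flats that share samples are dependent, much like the energies in the nonhierarchical random energy model [11]. Handling this dependence, together with the minimization along each flat, is the main task.

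We use four standard facts about Gaussian measures [12]: log-concavity, Anderson's inequality, the Cameron–Martin theorem, and the equivalence of moments of polynomials of bounded degree.

We also use Poisson approximation [13]. Let $E_I$ be events indexed by the $k$-subsets $I$ of an independent sample, each determined by the samples in $I$. Put $\nu=\sum_I\Pr(E_I)$. Then

$$
\big|\Pr\{\text{no }E_I\text{ occurs}\}-e^{-\nu}\big|\le\sum_{I\cap I'\ne\emptyset}\Pr(E_I)\Pr(E_{I'})+\sum_{I\cap I'\neq\emptyset,\ I\ne I'}\Pr(E_I\cap E_{I'}).\tag{1}
$$

## 3 The Equivalent Linear Discriminant

### 3.1 The Model

The feature space is a separable Hilbert space of finite or infinite dimension. Class $\omega\in\{1,\dots,M\}$ has law $\mathcal N(\mu_\omega,\Sigma)$ and $n_\omega$ independent samples, where $n_\omega/n\to\pi_\omega\in(0,\infty)$. The eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ of $\Sigma$ are summable, and coordinates refer to its eigenbasis. The query $X$ is drawn independently from a mixture of the classes.

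The numbers $k$, $M$ and $\pi_\omega$ are fixed. The space, the covariance and the means may all depend on $n$.

Let $\varphi(p)=-\ln(1-p)-p=\sum_{i\ge2}p^i/i$. Define $T=T_k>0$ by

$$
\sum_j\big[\varphi(p_j)+kp_j^2\big]=2k\ln n,\qquad p_j=\frac{T\lambda_j}{1+T\lambda_j}.\tag{2}
$$

The left side increases continuously from $0$ to $\infty$, so there is a unique solution. Put

$$
P=\sum_jp_j,\qquad N=\sum_jp_j^2,\qquad A=k\,(\Sigma+T^{-1}I)^{-1},\qquad\|x\|_A^2=\langle x,Ax\rangle .
$$

The two spectral conditions are

$$
\textbf{(H1)}\quad\ln(2+T\lambda_1)=o(N),\qquad\qquad\textbf{(H2)}\quad\liminf_{n\to\infty}P/N\ge k .
$$

Condition (H1) forces $N\to\infty$ and excludes extreme spikes in the spectrum. Condition (H2) asks for enough variance in the directions with small $p_j$, which the sample does not resolve.

### 3.2 The Main Result

**Theorem 1.** *Assume (H1) and (H2). For any class means and every class $\omega$, as $n\to\infty$,*

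$$
\Pr\{\mathrm{NF}_k(X)=\omega\mid X\}-\frac{\pi_\omega^k\exp(-\frac12\|X-\mu_\omega\|_A^2)}{\sum_{\omega'}\pi_{\omega'}^k\exp(-\frac12\|X-\mu_{\omega'}\|_A^2)}\longrightarrow0\tag{3}
$$

*in probability. The barycentric coordinates of the projection of $X$ on the nearest flat tend to $(1/k,\dots,1/k)$ in probability. In particular, $\mathrm{NF}_k$ and its convex version make the same decision with probability tending to one.*

The conditions are easy to check through the *stable rank* $r(\Sigma)=\operatorname{tr}\Sigma^2/\lambda_1^2$. For isotropic noise in $\mathbb R^d$ it equals $d$.

**Proposition 1.** *If $k\ge2$ and $r(\Sigma)\ge2k^2\ln n$, then (H1) and (H2) hold for each of the orders $1,\dots,k$.*

*Proof.* For any order, (2) gives $N\le2\ln n$. Since $p_j\ge p_1\lambda_j/\lambda_1$, we also have $N\ge p_1^2r(\Sigma)$. Hence

$$
p_1^2\le2\ln n/r(\Sigma).\tag{4}
$$

So $p_1\le1/k$, which gives $P\ge kN$ and $T\lambda_1\le1$. As $\varphi(p)\le p^2$ for $p\le1/2$, (2) also gives $N\ge\ln n$. □

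## 4 Analyzing the Classifier

This section proves Theorem 1. We compute the expected number of flats near the query by integrating over their points. We then show that this number is asymptotically Poisson. The letters $c,C$ denote positive constants independent of $n$, and $n$ is always large. Note that $P\ge N\to\infty$.

### 4.1 Counting Flats by Volume

Condition on the true class $Y$ and write $X=\mu_Y+z$. After centering the samples of class $\omega$, the query becomes $y=z+h$, where $h=\mu_Y-\mu_\omega$. The weight of this class in (3) is proportional to $\pi_\omega^ke^{-\delta(h)}$, where

$$
\delta(h)=\tfrac12\|h\|_A^2+\langle h,Az\rangle .
$$

Let $Z_1,\dots,Z_k$ be independent $\mathcal N(0,\Sigma)$ vectors. Parametrize the weights summing to one by $w(u)=(1/k,\dots,1/k)+Ru$, where $R$ is a linear isometry from $\mathbb R^{k-1}$ onto the vectors with sum zero. The points of the flat are

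$$
W_u=\sum_iw_i(u)Z_i=\bar Z+\sum_{i<k}u_iV_i .
$$

Here the $V_i$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of the centroid $\bar Z$. Thus $W_u\sim\mathcal N(0,s_u\Sigma)$, with $s_u=s_0+|u|^2$ and $s_0=1/k$. Put

$$
\theta=kT,\qquad\alpha=\tfrac{k-1}2,\qquad Q_u=\tfrac\theta2\|W_u-y\|^2,\qquad S=\min_uQ_u,\qquad\mathcal V=\|V_1\wedge\dots\wedge V_{k-1}\| .
$$

The set $\{u:Q_u\le\ell\}$ is an ellipsoid centered at the minimizer $u^*$. Computing its volume gives

$$
\frac{(\ell-S)_+^\alpha}{\Gamma(\alpha+1)}=\Big(\frac\theta{2\pi}\Big)^\alpha\,\mathcal V\int\mathbf 1\{Q_u\le\ell\}\,du .\tag{5}
$$

Let $b=E\mathcal V$ and $B=(\theta/2\pi)^\alpha b$. Define a seminorm by $[x]^2=E\|x\wedge V_2\wedge\dots\wedge V_{k-1}\|^2$, so that $[x]=\|x\|$ when $k=2$.

For $k=1$, integration over $u$ means evaluation at a single point, $\mathcal V=1$, and the left side of (5) is $\mathbf 1\{S\le\ell\}$. The seminorm is then not needed.

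Write $\xi_j=z_j/\sqrt{\lambda_j}$, and let $A_j$ be the eigenvalues of $A$, so that $A_j\lambda_j=kp_j$. Call $z$ *$K$-typical* if, for all $J$ and all $M$ shifts $h$,

$$
\Big|\sum_{j\le J}(\xi_j^2-1)\Big|\le KJ^{2/3},\qquad\Big|\sum_{j\le J}A_jh_jz_j\Big|\le K\|h\|_A,\qquad[z]\le Kb .
$$

The probability of this event tends to one as $K\to\infty$, uniformly in $n$. The first bound follows from the law of the iterated logarithm. The second follows from Kolmogorov's maximal inequality, since the total variance is at most $k\|h\|_A^2$. The third follows from $E[z]^2=E\mathcal V^2\le Cb^2$, which holds because $\mathcal V^2$ is a Gaussian polynomial of bounded degree.

It therefore suffices to prove the theorem along an arbitrary deterministic sequence of $K$-typical $z$, with $K$ fixed. Passing to subsequences, we may assume that each class is of one of two types:

- *near*, meaning that $\|h\|_A$ is bounded and $\delta(h)$ converges;
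- *far*, meaning that $\|h\|_A\to\infty$, and hence $\delta(h)\to\infty$.

The true class has $h=0$ and is near.

Summation by parts, with Jensen's inequality in the first case, gives

$$
\Big|\sum_ja_j(\xi_j^2-1)\Big|\le K\Big(\sum_ja_j\Big)^{2/3}\quad\text{for summable nonincreasing }a_j\in[0,1],\tag{6}
$$

$$
\Big|\sum_ja_jA_jh_jz_j\Big|\le3K\|h\|_A\sup_j|a_j|\quad\text{for bounded monotone }a_j .\tag{7}
$$

**Proposition 2.** *We have $cP^\alpha\le B\le e^{o(N)}P^\alpha$. If $\ell=O(P)$, then on the event $\{Q_u\le\ell\}$,*

$$
E[\mathcal V^2\mid W_u]^{1/2}\le Cb\,\big(1+s_u^{-1/2}\min(\|h\|_A,\|y\|_A)\big).\tag{8}
$$

*For a near class, $E[\mathcal V\mid W_u]=b(1+O(|u|))$ on the same event.*

*Proof.* We may assume $k\ge2$. Put $\tau=\sum_{j\ge k-1}\lambda_j$, so that $T\tau\ge P-k\ge P/2$. The expected squared distance from $V_i$ to a subspace of dimension at most $k-2$ is at least $\tau$. Hence

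$$
\tau^{k-1}\le E\mathcal V^2\le(\operatorname{tr}\Sigma)^{k-1},\qquad[x]\le Cb\,\tau^{-1/2}\|x\| .
$$

Since $T\operatorname{tr}\Sigma\le(1+T\lambda_1)P$, the bounds on $B$ follow from (H1).

If $e_j$ is the eigenbasis, then $\sum_j\lambda_j[e_j]^2=E\mathcal V^2$. Therefore $[\Sigma^{1/2}x]\le Cb\|x\|$. Any $x$ can be written as $\Sigma g+T^{-1}g$, and then $\|\Sigma^{1/2}g\|^2+T^{-1}\|g\|^2=\|x\|_A^2/k$. The two bounds on the seminorm thus give $[x]\le Cb\|x\|_A$.

On $\{Q_u\le\ell\}$ we have $[W_u-y]\le Cb(\ell/\theta\tau)^{1/2}\le Cb$. Together with $[z]\le Kb$, this yields

$$
[W_u]\le Cb\,\big(1+\min(\|h\|_A,\|y\|_A)\big).
$$

Rotate $\mathbb R^{k-1}$ so that $u$ points along the first axis. Gaussian regression gives $V_1=(|u|/s_u)W_u+(s_0/s_u)^{1/2}V_1'$, where $V_1',V_2,\dots,V_{k-1}$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $W_u$. If $\mathcal V'$ is the volume they span, then

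$$
\big|\mathcal V-(s_0/s_u)^{1/2}\mathcal V'\big|\le(|u|/s_u)\,\|W_u\wedge V_2\wedge\dots\wedge V_{k-1}\| .
$$

Taking conditional moments proves the remaining claims. □

### 4.2 Points Near the Centroid

For $s=s_u$ and $\beta>0$, a Gaussian integral gives $Ee^{-\beta Q_u}=e^{-\Phi_\beta(s,y)}$, where

$$
\Phi_\beta(s,y)=\tfrac12\sum_j\ln(1+\beta\theta s\lambda_j)+\tfrac12\sum_jA_j'y_j^2,\qquad A_j'=\frac{\beta\theta}{1+\beta\theta s\lambda_j}.
$$

Put $p_j'=s\lambda_jA_j'$. At $(s,\beta)=(s_0,1)$ we have $A_j'=A_j$ and $p_j'=p_j$. For all $s$ and $\beta$, the ratio $A_j'/A_j$ is monotone in $j$. Define

$$
\Phi^*=\Phi_1(s_0,z),\qquad\ell^*=\tfrac12\sum_j\big[p_j+kp_j(1-p_j)\xi_j^2\big].
$$

By (6) and (2), $\ell^*\asymp P$ and

$$
\Phi^*-\ell^*=\tfrac12\sum_j\big[\varphi(p_j)+kp_j^2\xi_j^2\big]=k\ln n+o(N).\tag{9}
$$

Write $G(s_u,\ell,y)=\Pr\{Q_u\le\ell\}$.

**Proposition 3.** *Let $h$ be a multiple of a class shift, with $\|h\|_A$ bounded. Let $v$ be bounded, $0\le s-s_0=o(N/P)$, and $\ell=\ell^*+o(N)$. Then*

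$$
\Phi_1(s,z+h)=\Phi^*+o(N),\qquad G(s,\ell,z)=n^{-k}e^{o(N)},\tag{10}
$$

$$
G(s,\ell+v,z+h)=G(s,\ell,z)\,e^{v-\delta(h)+o(1)}.\tag{11}
$$

Since the sequences are arbitrary, these estimates are uniform over any ranges of the stated sizes.

*Proof.* Let $y=z+h$. Uniformly in $j$ and $\beta\in[1/2,2]$, the ratios $p_j'/p_j$, $(1-p_j')/(1-p_j)$ and $A_j'/A_j$ are bounded away from zero and equal $1+O(s-s_0+|\beta-1|)$. By (6),

$$
\|y\|_A^2=O(P),\qquad\sum_jp_jA_jy_j^2=kN+o(N).\tag{12}
$$

Hence $\partial_s\Phi_1=O(P)$. Since $\Phi_1(s_0,y)-\Phi^*=\delta(h)=O(1)$, the first claim of (10) follows.

Tilt the law of $W_u$ by $e^{-\beta Q_u}$. Under the tilted law,

$$
\beta Q_u=\tfrac12\sum_j\big(\sqrt{p_j'}\,g_j+d_j\big)^2,\qquad d_j^2=(1-p_j')A_j'y_j^2,
$$

with independent standard normal $g_j$. The mean $m(\beta)$ and variance $\sigma^2(\beta)=-m'(\beta)$ of $Q_u$ satisfy

$$
\beta\,m(\beta)=\tfrac12\sum_j(p_j'+d_j^2),\qquad\beta^2\sigma^2(\beta)=\sum_j\big(\tfrac12p_j'^2+p_j'd_j^2\big).
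$$

By (12), $\sigma^2(\beta)\asymp N$ on $[1/2,2]$. At $s=s_0$, (7) gives $m(1)=\ell^*+O(1)$. Changing $s_0$ to $s$ alters $m(1)$ by $O(P(s-s_0))=o(N)$.

It follows that $m(\beta)=\ell$ has a solution $\beta=1+o(1)$. This solution minimizes the convex function $\beta\ell-\Phi_\beta(s,y)$. There $\sigma=(1+o(1))\sigma_*$, where $\sigma_*$ is the value for $(s,\beta,y)=(s_0,1,z)$.

We next prove a local limit theorem at this $\beta$. The $i$-th cumulant of $\beta Q_u$ is

$$
\tfrac12(i-1)!\sum_j\big(p_j'^{\,i}+i\,p_j'^{\,i-1}d_j^2\big),
$$

which is $O(N)$ for each $i\ge2$. So $(Q_u-\ell)/\sigma$ is asymptotically standard normal. Put $N'=\sum_jp_j'^2\asymp N$. By Bernoulli's inequality, the characteristic function of $(Q_u-\ell)/\sigma$ at $t$ has modulus at most

$$
\prod_j\Big(1+\frac{t^2p_j'^2}{\beta^2\sigma^2}\Big)^{-1/4}\le\Big(1+\frac{t^2}{\beta^2\sigma^2}\Big)^{-N'/4}\le\frac1{1+ct^2}.
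$$

By Fourier inversion and dominated convergence, the density converges uniformly to the normal density. Undoing the tilt, with $\tilde E$ the tilted expectation, we obtain

$$
G(s,\ell,y)=e^{\beta\ell-\Phi_\beta}\,\tilde E\big[e^{\beta(Q_u-\ell)};Q_u\le\ell\big]=\frac{1+o(1)}{\sqrt{2\pi}\,\sigma_*}\exp\min_{\beta>0}\big[\beta\ell-\Phi_\beta(s,y)\big].\tag{13}
$$

The function being minimized has derivative $o(N)$ between $1$ and its minimizer. So the minimum is $\ell-\Phi_1+o(N)$, and (9) completes the proof of (10).

Finally, apply (13) to $(\ell+v,z+h)$ and to $(\ell,z)$. The two functions being minimized differ by

$$
\beta v-\tfrac12\sum_jA_j'h_j^2-\sum_jA_j'h_jz_j .
$$

By (7) with $a_j=A_j'/A_j-1$, this equals $v-\delta(h)+o(1)$ at both minimizers. The difference of the minima lies between these two values, which proves (11). □

### 4.3 Points Away from the Centroid

The next estimate disposes of the rest of the flat, including its whole extrapolating part. It is the only place where (H2) is used.

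**Proposition 4.** *Fix $\varepsilon\in(0,1)$ and let $\ell=\ell^*+o(N)$. For every class, near or far,*

$$
n^k\theta^\alpha\int_{|u|^2>\varepsilon N/P}E[\mathcal V;\,Q_u\le\ell]\,du\longrightarrow0 .\tag{14}
$$

*Proof.* Use $\Pr\{Q_u\le\ell\}\le e^{\ell-\Phi_1(s_u,y)}$, Proposition 2 and (9). The integrand, including the factor $n^k\theta^\alpha$, is at most

$$
e^{o(N)}P^\alpha\big(1+s_u^{-1/2}\min(\|h\|_A,\|y\|_A)\big)\,e^{\Phi^*-\Phi_1(s_u,y)} .\tag{15}
$$

Let $\bar s=e^{4k}/k$. We treat two ranges of $s=s_u$.

*The range $s\le\bar s$.* Put $q_j=\theta\lambda_j/(1+\theta s\lambda_j)$ and $F_i=\sum_jq_j^i$. Then $F_2\asymp N$. Applying (6) to $(sq_j)^2$ gives, uniformly in $s$,

$$
2\,\partial_s\Phi_1(s,z)=\sum_jq_j-\sum_jq_j^2\xi_j^2=F_2\,\big(F_1/F_2-1+o(1)\big).
$$

Since $\partial_sq_j=-q_j^2$, the Cauchy–Schwarz inequality gives

$$
\partial_s(F_1/F_2)=2F_1F_3/F_2^2-1\ge1 .
$$

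At $s_0$ we have $F_1/F_2=P/(kN)$. Put $a=(P/(kN)-1)_+$ and $t=s-s_0=|u|^2$. Integrating, and using (H2), we get

$$
\Phi_1(s,z)-\Phi^*\ge cNt\,(a+t-o(1)).
$$

Suppose $t>\varepsilon N/P$. If $P\ge2kN$, then $a\ge P/(2kN)$. Otherwise $t>\varepsilon/(2k)$. In both cases $a+t\ge\varepsilon P/(4k^2N)$, so

$$
\Phi_1(s,z)-\Phi^*\ge c\,\varepsilon P|u|^2 .
$$

By (7), $\Phi_1(s,z+h)-\Phi_1(s,z)\ge c\|h\|_A^2-3K\|h\|_A$. This absorbs the middle factor of (15). The contribution of this range is therefore at most

$$
e^{o(N)}P^\alpha\int_{|u|^2>\varepsilon N/P}e^{-c\varepsilon P|u|^2}du\le C_\varepsilon\,e^{o(N)-c\varepsilon^2N/2}\longrightarrow0 .
$$

*The range $s>\bar s$.* At $\beta=1$ we have

$$
\frac{1+\theta s\lambda_j}{1+\theta s_0\lambda_j}=1-p_j+p_jks\ge(ks)^{p_j},\qquad A_j'\ge\frac{A_j}{ks}.
$$

Also $\|z\|_A^2\le2kP$ by (6), and $\ln(ks)\ge4k$. Hence

$$
\Phi_1(s,y)-\Phi^*\ge\tfrac14P\ln(ks)+\frac{\|y\|_A^2}{2ks}.
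$$

The last term absorbs the middle factor of (15). What remains is $e^{o(N)}P^\alpha\int_{s_u>\bar s}(ks_u)^{-P/4}du$, which is at most $e^{-cP}$. □

### 4.4 The Expected Number of Close Flats

Given $\varepsilon_n\to0$ with $\varepsilon_n\ge1/N$, put

$$
U=\{u:|u|^2\le\varepsilon_nN/P\},\qquad f(\ell)=\frac{n^k}{k!}\,B\int_UG(s_u,\ell,z)\,du .
$$

Proposition 2 gives $B|U|=e^{o(N)}$, so $f(\ell^*)=e^{o(N)}$ by (10). By (11), $f(\ell+1)/f(\ell)\to e$ uniformly in any window of width $o(N)$ around $\ell^*$. The function $f$ is continuous and increasing. Hence $f(\ell)=1$ has a solution $\ell=\ell^*+o(N)$.

Let $\ell^+$ be this solution for $\varepsilon_n=1/N$. Now choose $\varepsilon_n\ge1/N$ tending to zero so slowly that (14) still holds for all classes with $\varepsilon=\varepsilon_n$ and $\ell=\ell^++\sqrt N$. From here on, $U$ refers to this choice and $\ell_n$ solves $f(\ell_n)=1$.

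Enlarging $U$ increases $f$, so $\ell_n\le\ell^+$. Consequently, for each fixed $v$,

$$
n^k\theta^\alpha\int_{u\notin U}E[\mathcal V;\,Q_u\le\ell_n+v]\,du\longrightarrow0 .\tag{16}
$$

The level $\ell_n$ is the same for all classes. Let $\rho_\omega=\pi_\omega^k\lim e^{-\delta(h)}$, which is zero for a far class.

**Proposition 5.** *For every real $v$, $\binom{n_\omega}k\Pr\{S\le\ell_n+v\}\to\rho_\omega e^v$.*

*Proof.* Let $\nu_n$ be $\binom{n_\omega}k$ times the law of $S-\ell_n$. We first show that

$$
H_n(v):=\int\frac{(v-t)_+^\alpha}{\Gamma(\alpha+1)}\,\nu_n(dt)\longrightarrow\rho_\omega e^v .\tag{17}
$$

Take expectations in (5). By (16), only $u\in U$ matters. For a near class, Proposition 2 replaces $\mathcal V$ by $b(1+o(1))$. Then (11) and $f(\ell_n)=1$ give (17).

For a far class and $u\in U$, consider

$$
\psi(t)=\ln\frac{G(s_u,\ell_n+v,\,z+th/\|h\|_A)}{G(s_u,\ell_n+v,\,z)}.
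$$

This function vanishes at $0$ and is concave, by log-concavity. At $t_0=2K+4$, (11) gives $\psi(t_0)\le-t_0^2/2+Kt_0+o(1)\le-t_0$. Hence $\psi(\|h\|_A)\le-\|h\|_A$. By (8), the contribution of $U$ is $O((1+\|h\|_A)e^{-\|h\|_A})$, which tends to zero. This proves (17).

If $k=1$ we are done, so let $k\ge2$. We have $\nu_n(-\infty,v]\le CH_n(v+1)$. For $L\ge|v|$, the part of $H_n(v)$ coming from $t<-L$ is at most $4^\alpha H_n(-L/2)$. So the measures $\nu_n$ are vaguely relatively compact, and their far left tails are negligible both in mass and in (17).

Every limit measure therefore has the same convolution with $t_+^\alpha$ as $\rho_\omega e^t\,dt$. This convolution determines the measure: convolve once more with $t_+^{-1/2}$ if $\alpha$ is not an integer, and then differentiate. The claim follows. □

### 4.5 Flats That Share Samples

The expected count would be misleading if a few exceptional samples produced most of the close flats. The strict convexity of $\varphi$ rules this out.

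**Proposition 6.** *For every real $v$, the probability that no flat of class $\omega$ has $S\le\ell_n+v$ tends to $\exp(-\rho_\omega e^v)$. With probability tending to one, every flat with $S\le\ell_n+v$ has $u^*\in U$.*

*Proof.* For a far class, or for $k=1$, this is immediate from Proposition 5. Consider a near class with $k\ge2$.

*Step 1: truncation.* Put $\ell=\ell_n+v$, $E_0=\{S\le\ell\}$ and $D=\{u:Q_u\le\ell+1\}$. Define

$$
E_1=E_0\cap\{\mathcal V\le Nb\}\cap\{|D\cap U|>|D|/2\}.
$$

This event is symmetric in $Z_1,\dots,Z_k$. On $E_1$, two points of $D$ that are symmetric about $u^*$ both lie in the ball $U$. Hence $u^*\in U$.

By (5), $\theta^\alpha\mathcal V|D|\ge c$ on $E_0$. Therefore

$$
\mathbf 1_{E_0\setminus E_1}\le C\theta^\alpha\mathcal V\,|D\setminus U|+C\theta^\alpha\frac{\mathcal V^2}{Nb}\,|D\cap U| .
$$

The first term has expectation $o(n^{-k})$ by (16). The second has expectation $O(n^{-k}/N)$ by (8) and (11). So $n^k\Pr(E_0\setminus E_1)\to0$, which proves the claim about $u^*$.

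Let $L_u=e^{-Q_u}/Ee^{-Q_u}$. By (5), (9), (10) and $B|U|=e^{o(N)}$,

$$
\mathbf 1_{E_1}\le CNB\int_Ue^{\ell+1-Q_u}du\le n^{-k}e^{o(N)}\,\frac1{|U|}\int_UL_u\,du .\tag{18}
$$

*Step 2: a fractional moment.* Fix $1\le i<k$ and $u\in U$. The function $L_{u,i}=E[L_u\mid Z_1,\dots,Z_i]$ is the density of the tilted law of the first $i$ samples with respect to their original law. It factorizes over the coordinates $j$.

In coordinate $j$, the tilt changes only the standardized variable $W_{u,j}/\sqrt{s_u\lambda_j}$. It gives this variable variance $1-p_j'$ and squared mean $p_j'A_j'y_j^2$, with $\beta=1$. Among the first $i$ samples it therefore changes only one standardized direction. That direction receives variance $1-ap_j'$ and squared mean $ap_j'A_j'y_j^2$, where

$$
a=\frac1{s_u}\sum_{l\le i}w_l(u)^2=a_0+o(1),\qquad a_0=\frac ik .
$$

If $L$ is the density of $\mathcal N(m,1-x)$ with respect to $\mathcal N(0,1)$, with $0\le x<1$ and $0<\gamma\le1$, then

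$$
\begin{aligned}
\ln EL^{1+\gamma}&=-\frac\gamma2\ln(1-x)-\frac12\ln(1+\gamma x)+\frac{\gamma(1+\gamma)m^2}{2(1+\gamma x)}\\
&\le\frac\gamma2\big(\varphi(x)+m^2\big)+\gamma^2(x^2+m^2).
\end{aligned}
$$

The numbers $ap_j'$ stay away from $1$, and $\varphi'(x)=x/(1-x)$. Hence $\sum_j\varphi(ap_j')=\sum_j\varphi(a_0p_j)+o(N)$. The power series of $\varphi$ gives

$$
\varphi(a_0p)\le a_0\varphi(p)-\tfrac12a_0(1-a_0)p^2 .
$$

Summing over $j$ and using (12) and (2), we obtain

$$
\ln EL_{u,i}^{1+\gamma}\le\gamma\Big(i\ln n-\tfrac14a_0(1-a_0)N+o(N)\Big)+C\gamma^2N .
$$

For a small fixed $\gamma>0$, this is at most $\gamma i\ln n-cN$.

Put $g_i=\Pr\{E_1\mid Z_1,\dots,Z_i\}$. Then (18) and Jensen's inequality give

$$
n^k\,E\big[g_i\,(n^{k-i}g_i)^\gamma\big]\le e^{-cN}.\tag{19}
$$

*Step 3: Poisson approximation.* Let $E_2$ be the part of $E_1$ on which $n^{k-i}g_i\le1/N$ for every $1\le i<k$ and every choice of $i$ of the $k$ samples. By (19),

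$$
n^k\Pr(E_1\setminus E_2)\le2^kN^\gamma e^{-cN}\longrightarrow0 .
$$

Apply (1) to the copies of $E_2$ indexed by the $k$-subsets of the class sample. Their expected number tends to $\rho_\omega e^v$, and the first sum in (1) is $O(1/n)$.

There are $O(n^{2k-i})$ pairs of subsets sharing exactly $i$ samples. Condition on the samples of the first subset. Both events then occur with probability at most $E[\mathbf 1_{E_2}g_i]\le\Pr(E_2)\,n^{i-k}/N$. So the second sum in (1) is $O(1/N)$.

With probability tending to one, no copy of $E_0\setminus E_2$ occurs. The proposition follows. □

*Proof of Theorem 1.* Let $S_\omega$ be the smallest value of $S$ in class $\omega$. Given the query, these variables are independent. By Proposition 6, the variables $\exp(S_\omega-\ell_n)$ converge jointly to independent exponential variables with rates $\rho_\omega$, where rate zero means the value $+\infty$.

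The true class has positive rate. Hence class $\omega$ attains the minimum with limiting probability $\rho_\omega/\sum_{\omega'}\rho_{\omega'}$, and ties have vanishing probability. This is (3).

The variable $\min_\omega S_\omega-\ell_n$ is tight. By Proposition 6, the nearest flat has $|u^*|^2\le\varepsilon_n$ with probability tending to one. Its nearest point then lies in the convex hull of its $k$ samples, so the convex version makes the same decision. □

## 5 Consequences and Discussions

### 5.1 Two Gaussian Classes in High Dimension

Consider two equiprobable classes with $n$ samples each. Let $\Delta=\mu_1-\mu_2\neq0$, and let $\mathcal R_k(n)$ be the risk of $\mathrm{NF}_k$. Under (H1) and (H2), Theorem 1 gives

$$
\mathcal R_k(n)=E\,\frac1{1+\exp(m_k/2+\sqrt{v_k}\,g)}+o(1),\qquad m_k=\langle\Delta,A\Delta\rangle,\quad v_k=\langle\Delta,A\Sigma A\Delta\rangle,\tag{20}
$$

where $g$ is standard normal.

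**Theorem 2.** *Suppose (H1) and (H2) hold for the orders $k$ and $k+1$. Then $\mathcal R_{k+1}(n)\le\mathcal R_k(n)+o(1)$. If $\mathcal R_k(n)$ stays in a compact subset of $(0,1/2)$, then*

$$
\liminf_{n\to\infty}\,[\mathcal R_k(n)-\mathcal R_{k+1}(n)]>0 .
$$

*In particular, this comparison holds between NN and NFL whenever $r(\Sigma)\ge8\ln n$.*

*Proof.* Dividing (2) by $k$ shows that $T_k$ increases with $k$. Hence $m_{k+1}\ge\frac{k+1}km_k$.

Put $\kappa=1/T$ and $a_i=\sum_j\Delta_j^2(\lambda_j+\kappa)^{-i}$. Then $v_k/m_k^2=(a_1-\kappa a_2)/a_1^2$. Its derivative in $\kappa$ is $2\kappa(a_1a_3-a_2^2)/a_1^3\ge0$. So $v_k/m_k^2$ is nonincreasing in $k$.

Let $L$ be a standard logistic variable independent of $g$, and put $\chi(x,t)=\Pr\{xg+tL>1/2\}$. The expectation in (20) equals $\chi(\sqrt{v_k}/m_k,\,1/m_k)$. Both $g$ and $L$ have symmetric, strictly unimodal densities. Hence the continuous function $\chi$ is nondecreasing in $x\ge0$ and strictly increasing in $t>0$. This proves the first claim.

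Since $v_k\le km_k$, the expectation in (20) tends to $1/2$ if $m_k\to0$ and to $0$ if $m_k\to\infty$. Under the additional hypothesis, $(\sqrt{v_k}/m_k,1/m_k)$ therefore stays in a compact subset of $[0,\infty)\times(0,\infty)$. On this set, $\chi(x,t)-\chi(x,\frac k{k+1}t)$ has a positive minimum. The last statement follows from Proposition 1. □

**Theorem 3.** *If $r(\Sigma)/\ln n\to\infty$, then for every fixed $k$ and arbitrary means,*

$$
\mathcal R_k(n)=\Bigg[1+\exp\Bigg(\|\Delta\|^2\sqrt{\frac{k^3}{2k+1}\cdot\frac{\ln n}{\operatorname{tr}\Sigma^2}}\,\Bigg)\Bigg]^{-1}+o(1).\tag{21}
$$

*Consequently,*

$$
\mathcal R_k(n)=\mathcal R_1\big(\lceil n^{3k^3/(2k+1)}\rceil\big)+o(1).
$$

*The exponent is $24/5$ for feature lines and $81/7$ for feature planes. No other fixed exponent has this property if the risk stays in a compact subset of $(0,1/2)$.*

*Proof.* Proposition 1 gives (H1) and (H2), and (4) gives $p_1\to0$. So (2) becomes

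$$
(k+\tfrac12)\,T^2\operatorname{tr}\Sigma^2=(2k+o(1))\ln n .
$$

Moreover, $m_k=(1+o(1))kT\|\Delta\|^2$ and $v_k\le kp_1m_k=o(m_k)$. Substitution in (20) gives (21), both along subsequences where $m_k$ is bounded and along those where it diverges.

The hypothesis is unchanged when $n$ is replaced by a fixed power of $n$. Comparing (21) with its case $k=1$, where $k^3/(2k+1)=1/3$, proves the rest. □

The exponent for lines factors as $2\cdot\frac{12}5$. The factor $2$ comes from the number of pairs. The factor $\frac{12}5$ measures the concentration property. Given a typical query, the squared distance to a sample has variance about $6\operatorname{tr}\Sigma^2$, whereas the squared distance to a midpoint has variance about $\frac52\operatorname{tr}\Sigma^2$.

### 5.2 Functional Data

Theorem 1 also applies to a single fixed problem in infinite dimension, although the stable rank is then bounded. Let the $\pi_\omega$ be the class priors, and let $\eta_\omega(X)$ be the posterior probabilities.

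**Theorem 4.** *Let $k\ge2$, and let $\Sigma$ and the means be fixed. Suppose that the summable sequence $\lambda_j$ is regularly varying with index $-a$, where $1\le a\le k/(k-1)$. Then*

$$
\Pr\{\mathrm{NF}_k(X)=\omega\mid X\}\longrightarrow\frac{\eta_\omega(X)^k}{\sum_{\omega'}\eta_{\omega'}(X)^k}\quad\text{in probability.}
$$

*Proof.* Here $T\to\infty$. Let $J$ be the number of eigenvalues that are at least $1/T$. Regular variation gives $T\lambda_{\lceil xJ\rceil}\to x^{-a}$ for $x>0$, and $\ln T\sim a\ln J$. Potter's bounds [14] give $\lambda_j/\lambda_J\le C(j/J)^{-a+1/4}$ for $j\ge J$.

Put $I_i=\int_0^\infty(1+x^a)^{-i}dx$. Dominated convergence gives $N/J\to I_2$, which proves (H1). Fatou's lemma gives $\liminf P/J\ge I_1$. If $a=1$, then $I_1=\infty$. Otherwise integration by parts gives $I_1/I_2=a/(a-1)\ge k$. So (H2) holds.

If $\sum_jh_j^2/\lambda_j<\infty$, then $\delta(h)\to k\sum_j(h_jz_j+h_j^2/2)/\lambda_j$ in $L^2$. By the Cameron–Martin formula, $e^{-\delta(h)}$ tends in probability to the $k$-th power of the likelihood ratio of class $\omega$ to the true class.

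Otherwise $\|h\|_A\to\infty$, and $\delta(h)\to\infty$ in probability. The two class laws are then mutually singular, so $\eta_\omega(X)=0$ almost surely under the true class. Now apply (3). □

Brownian motion in $L^2[0,1]$ has $a=2$, so the theorem covers NFL for signals observed in Brownian noise. For two classes with posterior $\eta$ and Bayes risk $\mathcal R^*$, the limiting NFL risk is

$$
E\,\frac{\eta(1-\eta)}{\eta^2+(1-\eta)^2}\le\frac{1+\sqrt2}2\,\mathcal R^* .
$$

The inequality follows by maximizing $p/(p^2+(1-p)^2)$ over $p\in[1/2,1]$. The constant, about $1.21$, may be compared with the Cover–Hart constant $2$. When $a=1$, every order is allowed, and the limiting risks tend to the Bayes risk as $k\to\infty$.

### 5.3 The Effect of Rectification

In the regime of Theorem 3, rectification gives up the entire gain.

**Proposition 7.** *In the setting of Theorem 3, suppose $\|\Delta\|^2=o(\operatorname{tr}\Sigma)$. With probability tending to one, RNFLS deletes every nondegenerate segment and so coincides with NN. The condition on $\Delta$ holds whenever $\liminf\mathcal R_1(n)>0$.*

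*Proof.* For $Z\sim\mathcal N(0,\Sigma)$, the Laurent–Massart inequality [15] states that

$$
\Pr\big\{\big|\|Z\|^2-\operatorname{tr}\Sigma\big|>2\sqrt{x\operatorname{tr}\Sigma^2}+2x\lambda_1\big\}\le2e^{-x}.
$$

Take $x=4\ln n$. The deviation is $o(\operatorname{tr}\Sigma)$, because $\operatorname{tr}\Sigma/\lambda_1\ge r(\Sigma)$.

By a union bound, with probability tending to one all squared distances between samples of different classes are $(2+o(1))\operatorname{tr}\Sigma$. The same then holds for the squared territory radii. Likewise, all squared distances from a sample to a midpoint of the other class are $(\frac32+o(1))\operatorname{tr}\Sigma$. Every midpoint thus lies in a territory of the other class.

The last claim follows from (21) and $\operatorname{tr}\Sigma^2\le(\operatorname{tr}\Sigma)^2$. □

### 5.4 The Concentration Property in Fixed Dimension

Finally, fix $d\ge2$ and two distinct equiprobable classes $\mathcal N(\mu_\omega,\Sigma)$ in $\mathbb R^d$, with $n$ samples each. Let $\phi$ be the density of $\mathcal N(0,\Sigma)$, and define the segment density

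$$
\Lambda(y)=\int_{S^{d-1}}\int_0^\infty\!\!\int_0^\infty\phi(y+te)\,\phi(y-t'e)\,(t+t')^{d-1}\,dt\,dt'\,de .
$$

The conjecture in [3, Section 4.1] is that $\Lambda/\phi$ decreases with the distance from the center.

**Proposition 8.** *As $n\to\infty$, NFLS assigns $x$ to class $\omega$ with limiting probability proportional to $\Lambda(x-\mu_\omega)$. Moreover:*

*(i) If $\Sigma=I$, then $\Lambda(y)/\phi(y)$ is strictly decreasing in $\|y\|$, and NFLS has strictly smaller limiting risk than NN.*

*(ii) For some $d$, $\Sigma$ and means, NFLS has strictly larger limiting risk than NN.*

*Proof.* Write the endpoints of a centered segment as $y+w+te$ and $y+w-t'e$, with $w\perp e$ and $t+t'>0$. The Jacobian is $(t+t')^{d-1}$. The probability that an endpoint lies within distance $\varrho$ of $y$ is $O(\varrho^d)$. By dominated convergence, the segment therefore passes within $\varrho$ of $y$ with probability $(c_d+o(1))\Lambda(y)\varrho^{d-1}$ as $\varrho\to0$.

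Take $\varrho^{d-1}=v/n^2$. Discard the segments with an endpoint within a fixed distance $\epsilon$ of $y$. The limiting fraction of close segments lost in this way tends to zero with $\epsilon$. Given an admissible endpoint, the other must lie in a cone whose radius at axial distance $t$ from $y$ is at most $C\varrho(1+|t|/\epsilon)$. This cone has probability at most $C_\epsilon\varrho^{d-1}$. Both sums in (1) are therefore $O_\epsilon(1/n)$.

Let $n\to\infty$ and then $\epsilon\to0$. We find that $n^2$ times the $(d-1)$-th power of the nearest-segment distance is asymptotically exponential, with rate proportional to $\Lambda(y)$. Independence of the classes gives the first claim.

NN asymptotically chooses a class with the posterior odds [4], so it remains to compare odds.

(i) Substitute $\zeta=(t'-t)e$ and integrate over $t+t'\ge\|\zeta\|$. This gives

$$
\frac{\Lambda(y)}{\phi(y)}=C\int_{\mathbb R^d}e^{-\|\zeta-y\|^2/2}\,\Psi(\|\zeta\|)\,d\zeta,\qquad\Psi(x)=\int_0^\infty\Big(1+\frac tx\Big)^{d-1}e^{-xt/2-t^2/4}\,dt .
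$$

The function $\Psi$ decreases to zero, so $\Psi(\|\zeta\|)$ is a mixture of indicators of centered balls. The $\mathcal N(y,I)$ measure of each such ball is strictly decreasing in $\|y\|$. Hence so is $\Lambda/\phi$. The odds that NFLS chooses the Bayes class thus exceed the posterior odds almost everywhere.

(ii) Take $\Sigma=\operatorname{diag}(1,\epsilon^2,\dots,\epsilon^2)$, and let $\Delta$ be the first coordinate vector. The substitution $V=(t+t')e$, $\lambda=t'/(t+t')$ gives

$$
\Lambda(y)=\int_0^1\phi_s(y)\;E\Big\|\frac{2\lambda-1}{s}\,y+\frac Z{\sqrt s}\Big\|\,d\lambda,\qquad s=\lambda^2+(1-\lambda)^2,
$$

where $\phi_s$ is the density of $\mathcal N(0,s\Sigma)$ and $Z\sim\mathcal N(0,\Sigma)$.

Write $y=X-\mu_\omega=(y_1,\epsilon\xi)$. The standard normal vector $\xi$ is the same for both classes. As $\epsilon\to0$, the class weights become proportional to

$$
\int_0^1s^{-d/2}e^{-(y_1^2+\|\xi\|^2)/(2s)}\;E\Big|\frac{2\lambda-1}s\,y_1+\frac g{\sqrt s}\Big|\,d\lambda .
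$$

Now let $d\to\infty$. Then $\|\xi\|^2/d\to1$, and the integral concentrates at $s=1$, the unique maximizer of $-\ln s-1/s$. The weights become proportional to $e^{-y_1^2/2}\,E|y_1+g|$.

The factor $E|y_1+g|$ is strictly increasing in $|y_1|$. In this limit, the odds of choosing the Bayes class are below the posterior odds almost everywhere. The limiting NN risk does not depend on $d$ or $\epsilon$. By bounded convergence, a large $d$ and then a small $\epsilon$ give the required example. □

Part (ii) shows that the advantage of feature line segments over NN cannot hold for all Gaussian classes with a common covariance. Some condition on the spectrum is needed.

## 6 Conclusions

For Gaussian classes with a common covariance satisfying (H1) and (H2), a nearest feature classifier is asymptotically a randomized ridge discriminant. Raising its order reduces both the randomization and the ridge, and the extrapolating parts of the flats play no role. For two balanced classes with stable rank much larger than $\ln n$, feature lines make $n$ samples worth $n^{24/5}$ samples for NN.

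These results are asymptotic, and we give no rate of convergence. They compare nearest feature rules with one another, not with parametric rules that exploit the Gaussian model. We have not determined the high-dimensional risk when (H2) fails, as it does for lines when $\lambda_j=j^{-a}$ with $a>2$. Proposition 7 also calls for a notion of territory that removes harmful segments while keeping the useful midpoints in high dimension.
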